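# Grounded Opportunistic Approachability

Claude

*Autonomous unpublished manuscript*

**Abstract.** An opportunistic learner steers its average payoff toward the payoffs of its responses to the convex hull of the adversary's actions. Marinov et al. (2026) obtained the rate $\tilde O(T^{-1/3})$ for this problem in every fixed dimension, but their learners play actions that need not respond to anything the adversary has done. We ask what is possible for a *grounded* learner, which only mixes responses to mixtures of past adversary actions. We show that the answer is governed by the longest sequence of adversary actions in which every prefix is separated, with a margin, from the remaining suffix. If either action set has dimension $n$, we give an efficient grounded algorithm with rate $T^{-\Omega(1/(\sqrt n\log n))}$, where earlier methods give an exponent of order $1/n$. We also prove that no grounded learner beats $T^{-O(n^{-1/3})}$. A superpolynomial lower bound persists if actions need only be grounded approximately and in hindsight. As a consequence, no learner on the Euclidean ball can both attain small linear swap regret and avoid dominated actions within polynomially many rounds.

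## 1 Introduction

Blackwell's approachability theorem turns a rule for responding to a known opponent into a strategy against an unpredictable one. In each round, a learner picks $p_t\in\mathcal P$, an adversary picks $\ell_t\in\mathcal L$, and the learner receives a vector payoff $u(p_t,\ell_t)$. Given a response function $p^*:\mathcal L\to\mathcal P$, write
$$S(Q)=\operatorname{conv}\{u(p^*(x),x):x\in Q\}.$$
Blackwell's theorem lets the learner drive its average payoff to $S(\mathcal L)$. An *opportunistic* learner drives it to $S(Q)$, where $Q$ is the convex hull of the actions that the adversary actually plays.

Bernstein, Mannor and Shimkin (2014) achieved this by responding to calibrated forecasts, at a rate of $T^{-O(1/\dim\mathcal L)}$. Marinov, Mohri, Okoroafor, Schneider and Zimmert (2026) removed calibration and obtained exponents that do not depend on the dimension.

One property was lost in this change. Calibrated forecasts lie close to $Q$ on average, so the calibrated learner adapts its *actions* to the adversary, as well as its payoffs. The faster algorithms run a no-regret learner over all of $\mathcal P$, and may play actions that answer no point of $Q$.

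This matters when the learner knows the action sets only through $p^*$ and its observations, since responses to mixtures of observed actions, and their averages, are then the only actions known to be feasible. It also matters when every action must be justified by some belief about observed play. We therefore ask: **how fast can a learner approach $S(Q)$ if it only plays responses to what it has seen?**

### 1.1 Our Results and Technical Overview

Call a learner *grounded* if each action is a mixture of responses $p^*(x)$, with every $x$ in the convex hull of the adversary's past actions. Call a sequence in $\mathcal L$ a *$\delta$-ladder* if the hull of every prefix is at distance at least $\delta$ from the hull of the remaining suffix. Let $N(\delta)$ be the greatest length of a $\delta$-ladder.

We first show that ladders characterize the problem for every $\mathcal L$ (**Theorems 3.2 and 3.3**). With fewer than $N(\delta)$ rounds, a grounded learner can be forced to have error $\delta$. With $N(\delta)/\delta^5$ rounds, up to logarithms, an efficient grounded algorithm has error at most $2\delta$.

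In dimension $n$, a packing argument gives $N(\delta)\le(1/\delta)^{O(n)}$, which only recovers the exponent of calibration. Our main result is that ladders are far shorter (**Theorem 4.1**). For $n=\min(\dim\mathcal P,\dim\mathcal L)$ sufficiently large, the optimal worst-case error of a grounded learner lies between
$$c\,n^{-1/3}\,T^{-C/n^{1/3}}\qquad\text{and}\qquad C\sqrt n\;T^{-c/(\sqrt n\log n)}$$
(**Theorems 4.2 and 5.1**). Thus the exponent of calibration can be improved almost quadratically, but the dimension-independent exponents of Marinov et al. require ungrounded actions. The lower bound holds for one fixed scalar game whose response function is the identity.

Polynomial rates remain impossible if actions need only be close, on average, to responses to the *final* hull (**Theorem 5.2**). This has a consequence that does not mention approachability. On a Euclidean ball of dimension $O(\log^3T)$, every learner either has linear swap regret $\Omega(T/\log^2T)$ or plays actions that are strictly dominated by that total amount (**Corollary 5.3**).

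To bound ladders, we view them as low-rank matrices with the sign pattern of the greater-than function. We show that the margin of such a matrix can be doubled while keeping an $e^{-O(\sqrt n\log n)}$ fraction of its indices. An entropy argument first finds a set of indices whose second-moment matrices barely change under conditioning. Hilbert's inequality and a Gaussian rounding then give a conditioning under which the entries are small. Together these yield a factorization by shorter vectors.

To construct long ladders, we nest an approximation of the greater-than matrix inside itself. Two extra coordinates cancel the interference from coarser scales, so the dimension does not grow with the number of scales.

Two questions remain open.

1. We do not close the gap between $n^{1/3}$ and $\sqrt n\log n$. What is the true order? Section 5.1 relates this to the approximate rank of the greater-than matrix.
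2. Our hindsight lower bound lets the dimension grow with $T$. In a fixed dimension, is grounding in hindsight easier than grounding in the past?

### 1.2 Related Work

**Approachability through forecasts.** The harmonic forecasts of Fishelson and Mohri (2026) are averages of past outcomes, so responding to them is grounded. This gives error $O(\sqrt{\dim\mathcal L}/\log T)$ in general and $O(1/\log T)$ on the Euclidean ball. Tang (2026) proves that the latter rate is optimal for calibration in high dimension. Calibration lower bounds do not apply to our learner, which faces a single known response function. The myopic method of Marinov et al., which plays against the current hull, has an exponent of order $1/\dim\mathcal L$.

**Algorithmic ingredients.** We use the outer and inner learners of Marinov et al., a scheme that also appears in Mannor, Perchet and Stoltz (2014). Tracking response payoffs as targets follows Bernstein and Shimkin (2015). Growing a pool of actions, and bounding its growth by a threshold dimension, is an idea of Assos et al. (2023). Ladders themselves come from James's (1972) work on super-reflexivity.

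**The greater-than matrix.** Applying Hilbert's inequality to triangular sign patterns goes back to Kwapień and Pełczyński (1970). It gives the dimension-free bound $e^{O(1/\gamma)}$ on the size of such a pattern with margin $\gamma$; see also Srinivasan and Yehudayoff (2023). Our rounding step adapts Rothvoss's (2014) proof of Lovett's (2016) square-root bound for the log-rank problem. Barak, Kothari and Steurer (2017) use related reweightings. We know of no earlier bound on ladders with an exponent sublinear in the dimension.

Our construction starts from the standard rank-$O(\log^3K)$ approximation of the $K\times K$ greater-than matrix (see Alon et al., 2013). The nesting is multiplication in the Heisenberg group, and was suggested by the fractal vertical curves studied by Antonelli and Young (2024).

**Swap regret and dominated actions.** Lower bounds for full swap regret and calibration use randomly labeled trees and hidden mean-zero tests (Daskalakis et al., 2024; Peng, 2025; Tang, 2026, who credits the tests to Zou). Theorem 5.2 uses the same devices. Nisan and Zerah (2026) study a related notion of domination-avoiding learning in finite games.

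## 2 Model and Preliminaries

### 2.1 Notation

The Euclidean norm is $\|\cdot\|$, and its unit ball in $\mathbb R^n$ is $\mathbb B_n$. For matrices, $\|\cdot\|_1$ is the trace norm and $\|\cdot\|_F$ is the Frobenius norm. The letters $c$ and $C$ denote positive absolute constants.

### 2.2 Grounded Learners and Ladders

An instance consists of finite-dimensional compact convex sets $\mathcal P$ and $\mathcal L$, a bi-affine map $u:\mathcal P\times\mathcal L\to\mathbb R^d$, and an arbitrary function $p^*:\mathcal L\to\mathcal P$. Put $u^*(x)=u(p^*(x),x)$.

The adversary reveals one action $\ell_0$ before play begins, so that the learner has something to respond to. For bounded payoffs, this convention changes averages by $O(1/T)$. Let $Q_t=\operatorname{conv}\{\ell_0,\dots,\ell_t\}$ and
$$\mathrm{Err}_T=\operatorname{dist}\Big(\frac1T\sum_{t=1}^Tu(p_t,\ell_t),\;S(Q_T)\Big).$$

**Definition 2.1 (Grounded learner).** A learner is *grounded* if $p_t\in\operatorname{conv}p^*(Q_{t-1})$ for all $t\ge1$.

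Fix a norm $\|\cdot\|_{\mathcal L}$ in which $\mathcal L$ has diameter at most $2$. An instance is *normalized* if every map $u(p,\cdot)$ is $1$-Lipschitz for this norm. Every instance with $\|u\|\le1$ is normalized for the norm with unit ball $(\mathcal L-\mathcal L)/2$, so this covers the model of Marinov et al.

**Definition 2.2 (Ladder).** A sequence $z_1,\dots,z_N\in\mathcal L$ is a *$\delta$-ladder* if, for all $1\le i<N$, the sets $\operatorname{conv}\{z_1,\dots,z_i\}$ and $\operatorname{conv}\{z_{i+1},\dots,z_N\}$ are at $\|\cdot\|_{\mathcal L}$-distance at least $\delta$. The greatest such $N$ is $N(\delta)$.

### 2.3 Online Optimization Oracles

We use two standard guarantees (Cesa-Bianchi and Lugosi, 2006; Zinkevich, 2003). Over $m$ rounds:

- Hedge with $k$ experts and losses in $[-2,2]$ has regret at most $\sqrt{8m\ln k}$.
- Projected gradient ascent on $\mathbb B_d$, started at $0$ with step size $1/(2\sqrt m)$, has regret at most $2\sqrt m$ for linear gains of norm at most $2$.

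## 3 An Algorithmic Framework for Grounded Approachability

Our learner keeps each action together with a target payoff. An *offer* over a convex set $Q\subseteq\mathcal L$ is a pair
$$(a,b)\in\operatorname{conv}\{(p^*(x),u^*(x)):x\in Q\}.$$
Thus $a\in\operatorname{conv}p^*(Q)$ and $b\in S(Q)$. In a normalized instance, $\|u(a,\ell)-b\|\le2$ for every $\ell\in\mathcal L$, because this vector is an average of differences $u(p^*(x),\ell)-u(p^*(x),x)$.

Given a direction $\lambda\in\mathbb B_d$, the *excess* of the offer is
$$h(\ell)=\langle\lambda,u(a,\ell)-b\rangle.$$
It is affine, $1$-Lipschitz, and takes values in $[-2,2]$. A standard no-regret argument, given in Appendix A, finds an offer with small excess on given points.

**Lemma 3.1.** Given $\lambda\in\mathbb B_d$ and $k$ points of $\mathcal L$, one can compute an offer over their convex hull whose excess at each point is at most $\sqrt{8\ln k/m}$. The computation calls $p^*$ at $m$ points of that hull.

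**Overview of Algorithm 1.** Time is divided into epochs, and each epoch into blocks. An outer learner fixes a direction for the epoch. Before each block, we add an offer that has small excess on the averages of all earlier blocks of the epoch. An inner learner then mixes the offers collected so far.

> **Algorithm 1: Grounded epoch-based learner**
>
> **Input:** a horizon $T\ge2$ and an integer $1\le m\le\sqrt T$. Set $B=\lfloor T/m^2\rfloor$ and $\lambda_1=0$.
>
> For each epoch $e=1,\dots,m$:
>
> 1. Set $z_0=\ell_0$.
> 2. For each block $i=1,\dots,B$:
>    - Apply Lemma 3.1 to $\lambda_e$ and $z_0,\dots,z_{i-1}$. Call the offer $o_i$ and its excess $h_i$.
>    - For $m$ rounds, run a fresh copy of Hedge on $o_1,\dots,o_i$ with losses $h_j(\ell_t)$. In round $t$, let $(p_t,b_t)$ be its mixture of offers, and play $p_t$.
>    - Let $z_i$ be the average of $\ell_t$ over the block.
> 3. Let $g_e$ be the average of $u(p_t,\ell_t)-b_t$ over the epoch. Obtain $\lambda_{e+1}$ by a projected gradient ascent step with gain $\langle\cdot,g_e\rangle$.
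>
> In any remaining rounds, use $(p_t,b_t)=(p^*(\ell_0),u^*(\ell_0))$.

The algorithm is deterministic and grounded. It makes at most $T+1$ calls to $p^*$ and $O(T^2)$ evaluations of $u$, and it needs no description of $\mathcal P$ or $\mathcal L$.

**Theorem 3.2.** On every normalized instance, and for every $\delta>0$, Algorithm 1 satisfies
$$\mathrm{Err}_T\le\delta+\frac{6m^2N(\delta)}{T}+9\sqrt{\frac{\ln T}{m}}.\tag{1}$$

*Proof.* Let $\eta=\sqrt{8\ln T/m}$ and fix an epoch $e$. By the Hedge guarantee and the affinity of the excesses, the average of $\langle\lambda_e,u(p_t,\ell_t)-b_t\rangle$ over block $i$ is at most $\min_{j\le i}h_j(z_i)+\eta$.

Call block $i$ *bad* if $\min_{j\le i}h_j(z_i)\ge\delta+\eta$, and list the bad blocks as $i_1<i_2<\cdots$. By Lemma 3.1 and the definition of a bad block,
$$h_{i_s}(z_{i_t})\le\eta\quad(t<s),\qquad h_{i_s}(z_{i_t})\ge\delta+\eta\quad(t\ge s).\tag{2}$$
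Since $h_{i_s}$ is affine and $1$-Lipschitz, the averages of the bad blocks form a $\delta$-ladder. There are therefore at most $N(\delta)$ bad blocks. Each has average excess at most $2$, so
$$\langle\lambda_e,g_e\rangle\le\delta+2\eta+2N(\delta)/B.$$
The guarantee of the outer learner now gives
$$\Big\|\frac1m\sum_eg_e\Big\|\le\delta+2\eta+\frac{2N(\delta)}B+\frac2{\sqrt m}.$$

Every $b_t$ lies in the convex set $S(Q_T)$, and fewer than $m^2$ rounds lie outside the epochs. Hence $\mathrm{Err}_T\le\|\frac1m\sum_eg_e\|+2m^2/T$. Using $B\ge T/(2m^2)$, $N(\delta)\ge1$ and $T\ge2$ yields (1). ∎

The dependence on ladders is necessary, whatever the set $\mathcal L$ and its norm.

**Theorem 3.3 (Characterization).** Fix $\mathcal L$, its norm, $0<\delta\le2$ and $T\ge2$.

1. If $T/\ln^2T\ge CN(\delta)/\delta^5$, then Algorithm 1 with a suitable $m$ has $\mathrm{Err}_T\le2\delta$ on every normalized instance.
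2. If $T<N(\delta)$, then there are a normalized instance with $d=1$ and a fixed adversary sequence on which every grounded learner has $\mathrm{Err}_T\ge\delta$.

The proof is in Appendix A. For the second part, the adversary plays a ladder in order.

## 4 Improved Rates

The points of a $\delta$-ladder are $\delta$-separated, so $N(\delta)\le(1+4/\delta)^{\dim\mathcal L}$. This count ignores the order of the points. Using the order reduces the exponent to nearly its square root.

**Theorem 4.1 (Ladders are short).** Let $n\ge2$ and $0<\gamma\le1$. Let $M\in[-1,1]^{N\times N}$ have rank at most $n$, with $M_{st}\ge\gamma$ for $s<t$ and $M_{st}\le-\gamma$ for $s>t$. Then
$$N\le(2\sqrt n/\gamma)^{C\sqrt n\ln n}.$$

The inequalities (2) define such a matrix, and its rank is controlled by either action set. This gives the following rate.

**Theorem 4.2 (Efficient grounded learner).** Suppose that $\min(\dim\mathcal P,\dim\mathcal L)\le n$, where $n\ge2$. On every normalized instance, Algorithm 1 with $m=\lfloor T^{1/8}\rfloor$ satisfies
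$$\mathrm{Err}_T\le C\sqrt n\;T^{-c/(\sqrt n\ln n)}.$$

Both proofs are in Appendix B. The bound does not depend on the payoff dimension $d$, and it assumes no regularity of $p^*$.

## 5 Discussion on Optimality

All lower bounds in this section use one game. For even $n$, split each vector of $\mathbb R^n$ into two halves, and define
$$\omega\big((f;g),(f';g')\big)=\langle f,g'\rangle-\langle g,f'\rangle.$$
The *imitation game* has $\mathcal P=\mathcal L=\mathbb B_n$, $u=\omega$ and $p^*(x)=x$. It is normalized for the Euclidean norm, and $S(Q)=\{0\}$ for every nonempty $Q$. An unrestricted learner has zero error by playing $0$. A grounded learner must play $p_t\in Q_{t-1}$.

Throughout this section, $C_1$ is a sufficiently large absolute constant. The proofs are in Appendix C.

### 5.1 Fixed Dimension

**Theorem 5.1.** Let $q,T\ge1$ be integers, and let $n\ge C_1q^3$ be even. There is a fixed sequence $\ell_0,\dots,\ell_T$ in the imitation game such that all actions $p_1,\dots,p_T$ satisfy
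$$\mathrm{Err}_T+\frac1T\sum_{t=1}^T\operatorname{dist}(p_t,Q_{t-1})\ \ge\ \frac{T^{-8/q}}{44q}.$$

Taking $q=\lfloor(n/C_1)^{1/3}\rfloor$ gives the lower bound stated in the introduction. Taking $q=\lceil\log_2T\rceil$ gives $\Omega(1/\log T)$ in dimension $O(\log^3T)$. So in high-dimensional Euclidean geometry, responding to harmonic forecasts is optimal among grounded strategies, up to a constant factor.

The proof applies to any rank-$r$ matrix that approximates the $K\times K$ matrix $(\operatorname{sign}(t-s))$ entrywise within $1/4$. After skew-symmetrizing, it produces matrices as in Theorem 4.1 with rank at most $2r+2$ and size $(1/\gamma)^{\Omega(\log K)}$ as $\gamma\to0$. Lowering the exponent in Theorem 4.1 to $\tilde O(n^{1/3})$ would therefore show that $r=\tilde\Omega(\log^3K)$. The published bounds on the least such $r$ that we know are $\Omega(\log^2K)$ and $O(\log^3K)$ (Alon et al., 2013).

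### 5.2 Grounding in Hindsight

A learner might hope to guess actions that the adversary's later play will justify. This does not restore polynomial rates.

**Theorem 5.2.** Let $q=\lceil\log_2(T+1)\rceil$, and let $n\ge C_1q^3$ be even. There is a randomized oblivious adversary in the imitation game against which every learner, possibly randomized, satisfies
$$\mathbb E\Big[\mathrm{Err}_T+\frac2T\sum_{t=1}^T\operatorname{dist}(p_t,Q_T)\Big]\ \ge\ \frac1{40q}.$$

In particular, making both terms smaller than $cn^{-1/3}$ takes $\exp(\Omega(n^{1/3}))$ rounds.

Now consider online linear optimization on $\mathbb B_n$ with rewards $\langle p_t,\ell_t\rangle$. Define
$$\mathrm{Lin}_T=\max_\phi\sum_{t=1}^T\langle\phi(p_t)-p_t,\ell_t\rangle,\qquad \mathrm{Dom}_T=\sum_{t=1}^T\ \max_{p\in\mathbb B_n}\ \min_{0\le s\le T}\langle p-p_t,\ell_s\rangle,$$
where $\phi$ ranges over linear maps of $\mathbb B_n$ into itself. The first quantity is the linear swap regret. The second charges an action only if some other action beats it against *every* reward vector that occurs.

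**Corollary 5.3.** Against the adversary of Theorem 5.2, every learner has $\mathbb E[\mathrm{Lin}_T+\mathrm{Dom}_T]\ge cT/q^2$.

Each quantity is easy to control alone. The method of Gordon, Greenwald and Marks (2008) gives $\mathrm{Lin}_T=O(\sqrt{nT})$, and following the leader gives $\mathrm{Dom}_T=0$. The corollary also applies to profile swap regret, which is at least the linear swap regret (Arunachaleswaran et al., 2025).

## A Deferred Proofs from Section 3

**Proof of Lemma 3.1.** Call the points $z_1,\dots,z_k$, and run Hedge on them for $m$ steps, maximizing gains. At step $i$, let $x_i$ be the mean of the points under the current weights. Give point $z_j$ the gain
$$\langle\lambda,\,u(p^*(x_i),z_j)-u^*(x_i)\rangle\in[-2,2].$$
By affinity, the weighted average of these gains is zero. The regret bound then says that every point has average gain at most $\sqrt{8\ln k/m}$. That average gain is the excess, at that point, of the offer $\frac1m\sum_i(p^*(x_i),u^*(x_i))$. ∎

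**Proof of Theorem 3.3.** For part 1, take $m=\lceil324\ln T/\delta^2\rceil$. For large $C$ we have $m\le\sqrt T$, and each of the last two terms in (1) is at most $\delta/2$.

For part 2, let the adversary play a $\delta$-ladder $\ell_0,\dots,\ell_T$. By separation, for each $1\le i\le T$ there is a linear functional $w_i$ of dual norm at most $1$ with
$$w_i(\ell_t-x)\ge\delta\qquad\text{for all }x\in Q_{i-1}\text{ and }t\ge i.$$
Let $\mathcal P$ be the convex hull of the affine functions $\ell\mapsto w(\ell-x)$, where $w$ has dual norm at most $1$ and $x\in\mathcal L$. Set $u(p,\ell)=p(\ell)$. This instance is normalized.

For $x\in Q_{T-1}$, let $i$ be least with $x\in Q_{i-1}$, and define $p^*(x)=w_i(\cdot-x)$. Elsewhere, define $p^*(x)=0$. Then $u^*\equiv0$, so $S(Q_T)=\{0\}$.

If $x\in Q_{t-1}$, its index $i$ is at most $t$, so $u(p^*(x),\ell_t)\ge\delta$. Every grounded learner therefore receives a payoff of at least $\delta$ in every round. ∎

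## B Deferred Proofs from Section 4

A *signed ladder* of length $N$ and margin $\gamma>0$ consists of unit vectors $x_1,\dots,x_N,y_1,\dots,y_N\in\mathbb R^n$ with
$$\operatorname{sign}(t-s)\,\langle x_s,y_t\rangle\ge\gamma\qquad(s\ne t).$$
Fix one, with $n\ge2$. For a probability vector $\mu$ on the indices, put
$$X_\mu=\sum_s\mu_sx_sx_s^\top,\qquad Y_\mu=\sum_s\mu_sy_sy_s^\top.$$
These are *density matrices*: they are positive semidefinite and have trace one. The entropy $H(X)=-\operatorname{tr}(X\ln X)$ of a density matrix is concave and lies in $[0,\ln n]$.

We use four standard facts. For the first two see Watrous (2018), for the third Hardy et al. (1934), and for the fourth Linial et al. (2007).

- **(F1) Quantum Pinsker inequality, averaged.** A random density matrix $X$ satisfies $H(\mathbb EX)-\mathbb EH(X)\ge\frac12\mathbb E\|X-\mathbb EX\|_1^2$. The left side is the mean relative entropy of $X$ with respect to $\mathbb EX$.
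- **(F2) Powers–Størmer inequality.** Density matrices satisfy $\|X^{1/2}-X'^{1/2}\|_F^2\le\|X-X'\|_1$.
- **(F3) Hilbert's inequality.** Euclidean vectors satisfy $\big|\sum_{i\ne j}\langle a_i,b_j\rangle/(j-i)\big|\le\pi\big(\sum_i\|a_i\|^2\sum_j\|b_j\|^2\big)^{1/2}$.
- **(F4) John factorization.** A matrix of rank at most $n$ with entries in $[-1,1]$ can be written as $M_{st}=\langle x_s,y_t\rangle$, with $x_s,y_t\in\mathbb R^n$ and $\|x_s\|\|y_t\|\le\sqrt n$.

**Definition B.1.** Let $W$ be a set of indices, with uniform distribution $\nu$. We call $W$ *$K$-stable* if every random probability vector $\mu$ on $W$ with
$$\mathbb E\mu\le9\nu\ \text{ coordinatewise},\qquad \mathbb E\,\mathrm{KL}(\mu\|\nu)\le4\ln K\tag{3}$$
satisfies $\mathbb E\|X_\mu-X_\nu\|_1\le2^{-10}$ and $\mathbb E\|Y_\mu-Y_\nu\|_1\le2^{-10}$.

**Lemma B.2.** There is an absolute constant $C_2$ with the following property. If $K\ge8$ is an integer and $N\ge K^{C_2\ln n}$, then some $K$-stable set $W$ has size divisible by $K$ and at least $NK^{-C_2\ln n}$.

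*Proof.* Set $D=K^{2^{15}}$, $\varepsilon=2^{-28}$ and $J=\lceil2\ln n/\varepsilon\rceil$. Choose $C_2$ so that $D^J\le K^{C_2\ln n}$.

*Choosing $W$.* Let $\Phi(\mu)=H(X_\mu)+H(Y_\mu)$. For an integer $1\le k\le N$, let $\varphi(k)$ be the minimum of $\Phi$ over probability vectors with all entries at most $1/k$. By concavity, this minimum is attained at an extreme point, which is the uniform distribution on a set of size $k$.

Let $k_0\ge N/2$ be the largest multiple of $D^J$ not exceeding $N$, and let $k_j=k_0/D^j$. Since $0\le\varphi\le2\ln n$, some $0\le j<J$ has $\varphi(k_j)-\varphi(k_{j+1})\le\varepsilon$. Let $W$ be a set of size $k_j$ whose uniform distribution $\nu$ attains $\varphi(k_j)$. Its size is divisible by $K$ and is at least $N/D^J$. Moreover,
$$\Phi(\mu')\ge\Phi(\nu)-\varepsilon\qquad\text{for every probability vector }\mu'\le D\nu.\tag{4}$$

*Truncating.* Let $\mu$ satisfy (3), and let $\alpha$ be its mass on $\{s:\mu_s>D\nu_s/2\}$. The negative terms of $\mathrm{KL}(\mu\|\nu)$ sum to at least $-1$, so $\alpha\ln(D/2)\le\mathrm{KL}(\mu\|\nu)+1$. Hence $\mathbb E\alpha\le5/(2^{15}-1)$.

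Form $\tilde\mu$ by deleting this mass and adding $\alpha\nu$. Then $\tilde\mu\le D\nu$, $\mathbb E\tilde\mu\le10\nu$, and
$$\mathbb E\|X_\mu-X_{\tilde\mu}\|_1\le2\,\mathbb E\alpha\le2^{-11}.$$

*Comparing entropies.* The vector $\nu'=(20\nu-\mathbb E\tilde\mu)/19$ is a probability vector with $\nu'\le D\nu$. Consider the random vector that equals $\tilde\mu$ with probability $1/20$ and $\nu'$ otherwise. Its mean is $\nu$, and all its values satisfy (4).

Apply (F1) to its $X$-matrix and its $Y$-matrix. The two entropy gaps are nonnegative and sum to at most $\varepsilon$, so
$$\tfrac1{40}\,\mathbb E\|X_{\tilde\mu}-X_\nu\|_1^2\le\varepsilon.$$
Thus $\mathbb E\|X_{\tilde\mu}-X_\nu\|_1\le\sqrt{40\varepsilon}\le2^{-11}$. The triangle inequality proves the claim for $X$, and the same argument proves it for $Y$. ∎

The next lemma is where the order of the indices is used. Write $F(X,Y)=\|X^{1/2}Y^{1/2}\|_1$.

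**Lemma B.3.** Suppose that $\ln K\ge16\pi\sqrt{2n}$. If $W$ is $K$-stable and has size divisible by $K$, then its uniform distribution $\nu$ satisfies $F(X_\nu,Y_\nu)\le1/8$.

*Proof.* *Step 1: pairs with small inner product.* Split $W$ into $K$ consecutive parts of equal size. Let $\bar x_i$ and $\bar y_i$ be the mean vectors of part $i$. Draw $i\ne j$ with probability $1/(\Lambda|i-j|)$, where
$$\Lambda=\sum_{i\ne j}\frac1{|i-j|}=2K\Big(\sum_{k=1}^K\frac1k-1\Big)\ge K\ln K.$$
Then draw $s$ and $t$ independently and uniformly from parts $i$ and $j$. Call this law $P_0$. Each value of $i$, or of $j$, has probability at most $2(1+\ln K)/\Lambda\le3/K$. So the marginals of $s$ and $t$ are at most $3\nu$.

Put $\sigma=\operatorname{sign}(j-i)$, $A=\sigma\langle x_s,y_t\rangle$ and $\tau=(\ln K)/\pi$. The ladder property gives $A\ge0$, and (F3) gives
$$\mathbb E_{P_0}A=\frac1\Lambda\sum_{i\ne j}\frac{\langle\bar x_i,\bar y_j\rangle}{j-i}\le\frac{\pi K}\Lambda\le\frac1\tau.$$

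Let $P$ have density proportional to $e^{-\tau A}$ with respect to $P_0$. By Jensen's inequality, the normalizing constant is at least $1/e$. Hence the marginals of $s$ and $t$ under $P$ are at most $3e\nu\le9\nu$, and
$$\mathbb E_PA^2\le e\cdot\max_{a\ge0}a^2e^{-\tau a}\le2/\tau^2.\tag{5}$$
From now on, $(i,j,s,t)$ has law $P$.

*Step 2: making the pair conditionally independent.* Given $(i,j,s,t)$, draw
$$G\sim\mathcal N\big(\sqrt\tau\,(x_s-\sigma y_t),\,I_n\big).$$
Because $x_s$ and $y_t$ are unit vectors, the density of $G$ is a fixed constant times
$$\exp\Big(-\tfrac12\|G\|^2+\sqrt\tau\langle G,x_s\rangle-\sigma\sqrt\tau\langle G,y_t\rangle+\tau A\Big).$$
The factor $e^{\tau A}$ cancels the factor $e^{-\tau A}$ in $P$. Therefore $s$ and $t$ are independent given $Z=(i,j,G)$. Let $\mu$ and $\mu'$ be their conditional laws given $Z$.

Both laws satisfy (3). The bound on their means is the bound on the marginals from Step 1. For the divergence, comparing $G$ with a standard Gaussian bounds the mutual information:
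$$I(s,t;G\mid i,j)\le\tfrac\tau2\,\mathbb E\|x_s-\sigma y_t\|^2\le2\tau.$$
The pair $(i,j)$ has entropy at most $2\ln K$. Hence
$$\mathbb E\,\mathrm{KL}(\mu\|\nu)=I(s;Z)+\mathrm{KL}(\mathbb E\mu\|\nu)\le2\ln K+2\tau+\ln9\le4\ln K,$$
and likewise for $\mu'$.

*Step 3: using stability.* Conditional independence gives $\operatorname{tr}(X_\mu Y_{\mu'})=\mathbb E[A^2\mid Z]$. Cauchy–Schwarz on the singular values gives $F(X,Y)\le\sqrt{n\operatorname{tr}(XY)}$. With (5), these imply
$$\mathbb E\,F(X_\mu,Y_{\mu'})\le\sqrt{2n}/\tau\le1/16.$$
Square roots of density matrices have Frobenius norm one, and $\|UV\|_1\le\|U\|_F\|V\|_F$. So (F2) yields
$$F(X_\nu,Y_\nu)\le F(X_\mu,Y_{\mu'})+\|X_\mu-X_\nu\|_1^{1/2}+\|Y_{\mu'}-Y_\nu\|_1^{1/2}.$$
Taking expectations and using stability gives $F(X_\nu,Y_\nu)\le\frac1{16}+\frac1{32}+\frac1{32}=\frac18$. ∎

**Lemma B.4 (Doubling the margin).** There is a number $R\ge2$, depending only on $n$ and with $\ln R=O(\sqrt n\ln n)$, such that the following holds. If $\mathbb R^n$ contains a signed ladder of length $N\ge R$ and margin $\gamma$, then it contains one of length at least $N/R$ and margin $2\gamma$.

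*Proof.* Let $K=\lceil e^{16\pi\sqrt{2n}}\rceil$ and $R=2K^{C_2\ln n}$. Take $W$ from Lemma B.2, and put $k=|W|\ge2N/R$.

Let $U$ and $V$ have rows $x_s/\sqrt k$ and $y_s/\sqrt k$ for $s\in W$. Then $U^\top U=X_\nu$ and $V^\top V=Y_\nu$. By polar decomposition and Lemma B.3,
$$\|UV^\top\|_1=F(X_\nu,Y_\nu)\le1/8.$$
Split the singular values of $UV^\top$ evenly between its two factors. This gives vectors $x'_s,y'_s\in\mathbb R^n$ with $\langle x'_s,y'_t\rangle=\langle x_s,y_t\rangle$ for $s,t\in W$, and
$$\frac1k\sum_{s\in W}\|x'_s\|^2=\frac1k\sum_{s\in W}\|y'_s\|^2\le\frac18.$$

By Markov's inequality, at least half of the indices have both $\|x'_s\|^2\le\frac12$ and $\|y'_s\|^2\le\frac12$. These vectors are nonzero, since $k\ge2$ and $\gamma>0$. Keep those indices and rescale their vectors to unit length. Every inner product is multiplied by at least $2$. ∎

**Proof of Theorem 4.1.** We may assume $N\ge2$. Factor $M$ by (F4), and rescale the vectors to unit length. This gives a signed ladder of margin $\gamma'=\gamma/\sqrt n$.

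Let $j=\lfloor\log_2(1/\gamma')\rfloor+1$. If $N\ge R^{j+1}$, then $j$ applications of Lemma B.4 give a signed ladder of length at least $2$ and margin greater than $1$, which is impossible. Hence
$$N<R^{j+1}\le(2/\gamma')^{2\log_2R}.\qquad∎$$

**Proof of Theorem 4.2.** The proof of Theorem 3.2 remains valid if $N(\delta)$ is replaced by any number that is at least $1$ and bounds the number of bad blocks in every epoch.

Suppose that an epoch has a bad block, so that $\delta+\eta\le2$. Index a matrix by the bad blocks:
$$M_{st}=\tfrac14\big(h_{i_s}(z_{i_t})-\eta-\delta/2\big).$$
Its entries lie in $[-1,1]$. By (2), it has the sign pattern of Theorem 4.1 with $\gamma=\delta/8$.

Write $o_i=(a_i,b_i)$. By bi-affinity, the matrix with entries $\langle\lambda_e,u(a_{i_s},z_{i_t})\rangle$ has rank at most $n+1$. The other terms of $M_{st}$ depend only on $s$, so $\operatorname{rank}M\le n+2$. The number of bad blocks is therefore at most $(16\sqrt{n+2}/\delta)^\kappa$, where $\kappa=C\sqrt{n+2}\,\ln(n+2)$.

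Choose $\delta=16\sqrt{n+2}\;T^{-1/(2\kappa)}$, which makes this bound $\sqrt T$. With $m=\lfloor T^{1/8}\rfloor$, the last two terms of (1) are $O(T^{-1/17})$. ∎

## C Deferred Proofs from Section 5

**Lemma C.1.** There is an absolute constant $C_0$ with the following property. For integers $q\ge1$, $K=2^q$ and $r=\lceil C_0q^3\rceil$, there are random vectors $f_t,g_t\in\mathbb R^r$, indexed by $0\le t<K$, such that:

1. All the vectors have squared norm at most $4q$.
2. Each $f_t$ has mean zero and is independent of $(g_0,\dots,g_{t-1})$.
3. With probability at least $1-1/(1000q)$, we have $|\langle f_t,g_s\rangle-\mathbf 1[t\le s]|\le1/8$ for all $s$ and $t$.

*Proof.* Index coordinates by the dyadic subintervals of $\{0,\dots,K-1\}$. Let $G_s$ be the indicator vector of the $q+1$ intervals that contain $s$. Let $F_t$ be the indicator vector of the maximal dyadic subintervals of $\{t,\dots,K-1\}$, of which there are at most $q$. Then $\langle F_t,G_s\rangle=\mathbf 1[t\le s]$.

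Let $\Pi$ have $r$ rows and independent $\mathcal N(0,1/r)$ entries. Let $f_t$ and $g_s$ be the projections of $\Pi F_t$ and $\Pi G_s$ onto the ball of radius $2\sqrt q$. Property 1 is immediate. Property 2 holds because $f_t$ is symmetric, and the support of $F_t$ is disjoint from that of every $G_s$ with $s<t$.

For a fixed vector $w$ and $0<\varepsilon<1$, the chi-square tail bound gives
$$\Pr\big[\,\big|\|\Pi w\|^2-\|w\|^2\big|>\varepsilon\|w\|^2\big]\le2e^{-r\varepsilon^2/8}.$$
Apply this with $\varepsilon=1/(12q)$ to the at most $4K^2$ vectors $F_t$, $G_s$ and $F_t\pm G_s$. For large $C_0$, the total failure probability is at most $1/(1000q)$. If there is no failure, the projections have no effect. Polarization then bounds each inner-product error by $\varepsilon(\|F_t\|^2+\|G_s\|^2)/2\le1/8$. ∎

Choose $C_1$ so that $C_1q^3\ge4r+2$ for all $q\ge1$. Below, both halves of each vector are padded with zeros to length $n/2$.

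**Proof of Theorem 5.1.** Fix an outcome of Lemma C.1 with property 3. Put $v_s=(f_s;g_s)$ and $\Omega(s,t)=\omega(v_s,v_t)$. Then $\|v_s\|^2\le8q$, the function $\Omega$ is antisymmetric, and $\Omega(s,t)\in[\frac34,\frac54]$ for $s<t$.

Let $\theta=1/16$, and let $k$ be least with $K^k\ge T+1$. For a word $a=(a_0,\dots,a_{k-1})$ over $\{0,\dots,K-1\}$, define
$$v(a)=\sum_i\theta^iv_{a_i},\qquad \beta(a)=\sum_{i<j}\theta^{i+j}\,\Omega(a_i,a_j).$$
Form $z(a)$ by appending $\beta(a)$ to the first half of $v(a)$ and $1$ to the second half. Since $\|v(a)\|\le\frac{16}{15}\sqrt{8q}$ and $|\beta(a)|\le0.1$, we have $\|z(a)\|^2\le11q$.

For two words $a$ and $b$, we have $\omega(z(a),z(b))=\omega(v(a),v(b))+\beta(a)-\beta(b)$. This expands to
$$\sum_i\theta^{2i}\Omega(a_i,b_i)+\sum_{i<j}\theta^{i+j}\Big[\Omega(a_i,b_j)-\Omega(b_i,b_j)+\Omega(a_j,b_i)+\Omega(a_i,a_j)\Big].$$
If $a_i=b_i$, then every summand with that value of $i$ vanishes, by antisymmetry.

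Suppose that $a$ precedes $b$ lexicographically, and let $i_0$ be the first position where they differ. Only summands with $i\ge i_0$ remain, so
$$\omega(z(a),z(b))\ge\theta^{2i_0}\left(\frac34-\frac54\cdot\frac{\theta^2}{1-\theta^2}-\frac{5\theta}{(1-\theta)(1-\theta^2)}\right)\ge\frac{\theta^{2(k-1)}}4.$$
Since $K^{k-1}\le T$, the last expression is at least $T^{-8/q}/4$.

Let $\ell_0,\dots,\ell_T$ be the vectors $z(a)/\sqrt{11q}$ for the first $T+1$ words, in order. Then $\omega(x,\ell_t)\ge T^{-8/q}/(44q)$ for all $x\in Q_{t-1}$. The map $\omega(\cdot,\ell_t)$ is $1$-Lipschitz, so
$$\omega(p_t,\ell_t)+\operatorname{dist}(p_t,Q_{t-1})\ge\frac{T^{-8/q}}{44q}.$$
Averaging over $t$ proves the theorem, because $\mathrm{Err}_T=|\frac1T\sum_t\omega(p_t,\ell_t)|$. ∎

**Proof of Theorem 5.2.** Take two independent copies $(f,g)$ and $(f',g')$ of the vectors in Lemma C.1. For $0\le t\le T$, define
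$$\ell_t=\frac{(f_t,\;g'_t,\;2\sqrt q\ ;\ g_t,\;0,\;0)}{4\sqrt q},\qquad \psi_t=\frac{(0,\;2f'_t,\;0\ ;\ 0,\;0,\;0)}{4\sqrt q}.$$
Both vectors lie in $\mathbb B_n$. The adversary plays $\ell_t$, and $\psi_t$ is used only in the analysis. The vector $\psi_t$ has mean zero and is independent of $\ell_0,\dots,\ell_{t-1}$ and the learner's randomness. Hence $\mathbb E\langle\psi_t,p_t\rangle=0$.

Consider the linear function $\xi_t(p)=\omega(p,\ell_t)+\langle\psi_t,p\rangle$, which has norm at most $2$. With probability at least $1-1/(500q)$, both copies have property 3. On that event, for all $s$ and $t$,
$$\xi_t(\ell_s)\ge\frac{\operatorname{sign}(t-s)+2\cdot\mathbf 1[t\le s]-\frac12}{16q}\ge\frac1{32q}.$$
By linearity, the same lower bound holds on the set $Q^+=\{\rho x:\rho\ge1,\ x\in Q_T\}$.

So $\xi_t(p_t)+2\operatorname{dist}(p_t,Q^+)$ is at least $1/(32q)$ on that event, and it is always at least $-2$. Write
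$$\bar\omega=\frac1T\sum_{t=1}^T\omega(p_t,\ell_t),\qquad \Delta=\frac1T\sum_{t=1}^T\operatorname{dist}(p_t,Q^+).$$
Averaging over $t$ and taking expectations gives
$$\mathbb E[\bar\omega+2\Delta]\ge\Big(1-\frac1{500}\Big)\frac1{32q}-\frac2{500q}\ge\frac1{40q}.\tag{6}$$
The theorem follows, since $\mathrm{Err}_T=|\bar\omega|$ and $Q_T\subseteq Q^+$. ∎

**Proof of Corollary 5.3.** By the minimax theorem, the $t$-th term of $\mathrm{Dom}_T$ equals $\min_{x\in Q_T}(\|x\|-\langle p_t,x\rangle)$. Every $x\in Q_T$ has one coordinate equal to $1/2$, so $\frac12\le\|x\|\le1$. Therefore $\hat x=x/\|x\|$ lies in $Q^+$, and
$$\|x\|-\langle p_t,x\rangle=\|x\|\big(1-\langle p_t,\hat x\rangle\big)\ge\tfrac14\|p_t-\hat x\|^2.$$
By convexity of the square, $\mathrm{Dom}_T/T\ge\Delta^2/4$.

Write $\omega(p,\ell)=\langle Jp,\ell\rangle$, where $J$ is orthogonal and skew-symmetric. The map $(I+\bar\omega J)/\sqrt{1+\bar\omega^2}$ is orthogonal, so it is an admissible deviation. With $\rho=\frac1T\sum_t\langle p_t,\ell_t\rangle\le1$, it gives
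$$\frac{\mathrm{Lin}_T}T\ge\frac{\rho+\bar\omega^2}{\sqrt{1+\bar\omega^2}}-\rho\ge\sqrt{1+\bar\omega^2}-1\ge\frac{\bar\omega^2}3.$$
Here the second inequality uses that the expression is nonincreasing in $\rho$, and the third uses $|\bar\omega|\le1$.

By Cauchy–Schwarz, $(\bar\omega+2\Delta)^2\le19(\bar\omega^2/3+\Delta^2/4)$. Jensen's inequality and (6) now give
$$\mathbb E[\mathrm{Lin}_T+\mathrm{Dom}_T]\ge\frac{T}{19\,(40q)^2}.\qquad∎$$
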